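\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mD}{\mathbb D}
\newcommand{\mE}{\mathbb E}
\newcommand{\mH}{\mathbb H}
\newcommand{\mP}{\mathbb P}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\mR}{\mathbb R}
\newcommand{\mU}{\mathbb U}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\sA}{\mathscr A}
\newcommand{\sD}{\mathscr D}
\newcommand{\sF}{\mathscr F}
\newcommand{\sG}{\mathscr G}
\newcommand{\sW}{\mathscr W}
\newcommand{\sY}{\mathscr Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
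\newcommand{\Law}{\operatorname{Law}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\allowdisplaybreaks

\begin{document}

\title[Limits of multiscale nonlinear filterings]{It\^o--L\'evy Filterings as the Limits of Multiscale Nonlinear Filterings with a Bounded Information Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the nonlinear filtering of a dissipative, uniformly elliptic slow-fast system with L\'evy noises when the form of the observation is left open. The observation may change with the scale parameter and may share noise with the fast component, though not with the slow one. We require that its memory vanish in the limit and that its relative entropy with respect to a rapidly mixing reference observation grow at a rate at most $K$. Firstly, we prove that along subsequences the filterings converge, in finite-dimensional distributions, to the filtering of the averaged system under an It\^o--L\'evy observation of rate at most $K$. This observation consists of countably many Gaussian channels and a marked Poisson channel. Secondly, we give a recursion on the slow space which is asymptotically exact for all these observations. Thirdly, we prove that every It\^o--L\'evy filtering of rate at most $K$ is such a limit, with the same $K$, for one scalar continuous observation with fast feedback. Finally, two examples illustrate the result and the role of its hypotheses.
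\end{abstract}

\maketitle

\section{Introduction}

Let $T>0$. On a probability space $(\Omega,\sF,\mQ)$ take Brownian motions $V,W,B$ of dimensions $n,m,d$, and Poisson random measures $N_1,N_2^\e$ with Borel mark spaces $\mU_1,\mU_2$ and intensities $\dif t\,\nu_1(\dif u)$, $\e^{-1}\dif t\,\nu_2(\dif u)$. The five noises are independent, $\nu_1,\nu_2$ are $\sigma$-finite, and a tilde denotes compensation. For $0<\e\leq1$ the signal $S^\e=(X^\e,Z^\e)\in\mR^n\times\mR^m$ is the solution on $[0,T]$ of
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(S^\e_t)\dif t+\sigma_1(S^\e_t)\dif V_t+\int_{\mU_1}f_1(S^\e_{t-},u)\tilde N_1(\dif t,\dif u),\\
\dif Z^\e_t&=\frac1\e b_2(S^\e_t)\dif t+\frac{\sigma_2(S^\e_t)\dif W_t+\sigma_3(S^\e_t)\dif B_t}{\sqrt\e}+\int_{\mU_2}f_2(S^\e_{t-},u)\tilde N^\e_2(\dif t,\dif u),\\
S^\e_0&=(x_0,z_0).
\end{aligned}\right.
\end{equation}
In climate and financial models of this kind one wants the conditional law $\pi^\e_t$ of the slow component given noisy data. Since $X^\e$ converges to an averaged process $X^0$ on $\mR^n$, one hopes that $\pi^\e_t$ is close to a filtering which no longer involves the fast component.

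This hope has been confirmed for a series of observation models. For $\dif Y=h(S^\e)\dif t+\text{white noise}$, Kushner \cite{kus} and Park--Sowers--Namachchivaya \cite{psn} proved convergence to the filtering with the averaged sensor $\bar h$, and Imkeller--Namachchivaya--Perkowski--Yeong \cite{inpy} obtained the rate $\sqrt\e$. Qiao \cite{q17} added jumps to the observation. Her \emph{It\^o--L\'evy observation} has a Gaussian part with drift $h(S^\e)$ and a jump part with intensity $\lambda(t,X^\e,u)$. Correlation between the observation noise and the slow noise was treated by Qiao \cite{q19} and by Beeson--Namachchivaya--Perkowski \cite{bnp1,bnp2}. Recently Zhang--Zhou \cite{zz} treated noisy logarithms of block averages.

In each of these works the observation is fixed in advance and its limit is found by averaging. A real instrument has fast dynamics of its own: it samples, quantizes, and reacts to its previous output. Information can then be carried by features of the data which disappear in the limit, and the limit of the filterings need not be the filtering for the limit of the data (cf. Goggin \cite{g92,g94} and Example \ref{ex1}). We therefore ask: \emph{does the dimension reduce whatever the observation is, and which reduced problems can occur?}

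We answer both questions for Lipschitz, uniformly elliptic systems with bounded slow coefficients and a dissipative fast part (Assumptions 1--3). The observation is described only through its likelihood with respect to a rapidly mixing reference observation. It must have vanishing memory and must not involve the slow noises (Assumption 4). Its relative entropy must grow at a rate at most $K$ (Assumption 5). No regularity of the sensor is assumed, and the observations for different $\e$ need not be related. For instance, conditionally independent readings of any kind, taken at intervals $\Delta\to0$, are allowed as soon as each has mutual information at most $K\Delta$ with the signal. Under these assumptions we prove the following.
\begin{enumerate}[(a)]
\item Along a subsequence of any sequence $\e\to0$, the filterings converge in finite-dimensional distributions to the filtering of $X^0$ under an It\^o--L\'evy observation. Its drift $H(t,x)\in l^2$ and its jump intensity $\lambda(t,x,u)\nu(\dif u)$ satisfy
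\[
\mE\Big[\frac12|H|^2+\int(\lambda\log\lambda-\lambda+1)\dif\nu\Big](t,X^0_t)\leq K\quad\text{for a.e. }t
\]
(Theorem \ref{main}).
\item Consider the recursion on $\mR^n$ which predicts with the averaged dynamics and updates with the likelihood of one short window of data. It approximates $\pi^\e$ in $L^1$, on the actual data, when first $\e$ and then the window length tend to zero. The bound on the limiting error depends on the observation only through $K$ (Theorem \ref{red}).
\item Every It\^o--L\'evy observation satisfying the bound in (a) occurs as a limit, with the same $K$. It suffices to use one scalar observation $\dif Y=h^\e\dif t+\text{white noise}$, where $h^\e$ depends on time, on $X^\e$, and on one more fast variable driven by $Y$ (Theorem \ref{conv}).
\end{enumerate}
Thus the observation model of \cite{q17}, with countably many Gaussian channels allowed, describes exactly the possible limits. To our knowledge, no such classification was known for multiscale filtering. It is analogous to the closure theorems of elliptic homogenization, where nonlocal Dirichlet forms arise as limits of diffusion energies \cite{mos,cs}. A bound on the information about $X^\e$ alone would not suffice for (a), as Example \ref{ex2} shows. We also let $f_1$ depend on the fast component, a case which was left for future work in \cite[Section 7]{q17}.

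A few words on the method are in order. There is no Zakai equation in which to pass to the limit, so we take limits of the likelihoods. A coupling by change of measure in the manner of Wang \cite{wang}, uniform in $\e$, shows that the limit is a random multiplicative functional of the path of $X^0$. Its square root has an additive logarithm with values in a Hilbert space, and the L\'evy--Khintchine formula for this logarithm yields $H$ and $\lambda$. Here we borrow two classical ideas: Le Cam's decomposition of infinitely divisible experiments into Gaussian and Poisson parts \cite{lecam,jms}, and the logarithm of multiplicative vectors in continuous products of probability spaces \cite{fel,tsi}. In our problem the parameter is a path, the likelihood is defined only for almost every path, and one has to show that $H$ and $\lambda$ depend only on the present state. The converse uses F\"ollmer's drift \cite{fol}.

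Section \ref{pre} collects notation and two known theorems. Section \ref{sig} deals with the system \eqref{sys}, and Section \ref{fil} sets up the filtering problems. Statement (a) is proved in Section \ref{lim}, and (b), (c) are proved in Section \ref{rc}. Section \ref{exa} contains the examples and Section \ref{con} some remaining questions.

Constants $C$ may vary from line to line and never depend on $\e$.

\section{Preliminary}\label{pre}

We begin with notation.

$(i)$ $\mD=D([0,T],\mR^n)$ carries the Skorokhod topology. Its points are denoted by $\omega$, and $\sD_{s,t}=\sigma(\omega_r:s\leq r\leq t)$. Spaces of finite measures carry the weak topology, and $\|\cdot\|_{\rm var}$ is the total variation norm. Measurability of random variables is understood up to null sets.

$(ii)$ The times $kT2^{-q}\in[0,T]$ are called dyadic. $\cI$ is the set of intervals $I=[s,t]$ with dyadic $s<t$, and $\cI_q$ is the partition of $[0,T]$ into $2^q$ equal intervals. The subscripts $I$ and $s,t$ are used interchangeably. $\cE_I(\cdot)$ is the Dol\'eans--Dade exponential over $I$.

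$(iii)$ Put $\Phi(r)=r\log r-r+1$ for $r\geq0$. Then
\begin{equation}\label{phi}
(\sqrt r-1)^2\leq\Phi(r),\qquad r1_{\{r>R\}}\leq\frac{2\Phi(r)}{\log R}\quad(R\geq e^2).
\end{equation}
For a random variable $\xi\geq0$ of mean one, Pinsker's inequality reads $\mE|\xi-1|\leq(2\mE\Phi(\xi))^{1/2}$. For independent pairs $(\xi_k,\xi_k')$ of such variables, telescoping gives
\begin{equation}\label{prod}
\mE\Big|\prod_k\xi_k-\prod_k\xi'_k\Big|\leq\sum_k\mE|\xi_k-\xi'_k|.
\end{equation}

The next theorem is the square integrable case of the L\'evy--Khintchine theory in a Hilbert space \cite[Chapter VI]{par}.

\begin{theorem}\label{LK}
Let $M$ be a centered, square integrable random variable in a separable real Hilbert space $\mH$. Suppose that for every $\kappa>0$ it is a finite sum of independent centered variables with second moments less than $\kappa$. Then there are a unique nonnegative trace class operator $A$ and a unique measure $\mathsf n$ on $\mH\setminus\{0\}$ such that $\operatorname{tr}A+\int\|v\|^2\mathsf n(\dif v)=\mE\|M\|^2$ and
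\[
\mE e^{i\langle w,M\rangle}=\exp\Big\{-\frac12\langle Aw,w\rangle+\int\big(e^{i\langle w,v\rangle}-1-i\langle w,v\rangle\big)\mathsf n(\dif v)\Big\},\qquad w\in\mH.
\]
\end{theorem}

We also need the Cameron--Martin theorem together with its Poisson analogue (see \cite{js,les}).

\begin{theorem}\label{CM}
Let $\beta$ be a sequence of independent Brownian motions and $N$ an independent Poisson random measure with $\sigma$-finite intensity $\dif t\,\nu(\dif u)$. Let $H(t)\in l^2$ and $\lambda(t,u)\geq0$ be deterministic, with $\int_I[|H|^2+\int(\sqrt\lambda-1)^2\dif\nu]\dif t<\infty$. Then
\[
L=\cE_I\Big(\int H\cdot\dif\beta+\iint(\lambda-1)\dif\tilde N\Big)
\]
is the density, with respect to the law of $(\beta,N)$ on $I$, of the law under which $\beta$ has drift $H$ and $N$ has intensity $\lambda\,\dif t\,\dif\nu$. Moreover $\mE\Phi(L)=\int_I[\frac12|H|^2+\int\Phi(\lambda)\dif\nu]\dif t\in[0,\infty]$.
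\end{theorem}

\section{Convergence of the system (\ref{sys})}\label{sig}

Here $(\sF_t)$ is any filtration for which the noises in \eqref{sys} are Brownian motions and Poisson random measures. From now on $\mE$ is the expectation under $\mQ$.

\subsection{The slow-fast equation}
The coefficients are Borel measurable, and the following three assumptions are in force throughout.

\medskip\noindent{\bf Assumption 1.} The maps $b_1,\sigma_1,b_2,\sigma_2,\sigma_3$ are Lipschitz on $\mR^{n+m}$, and $f_i$ is Lipschitz as a map into $L^2(\nu_i)$, $i=1,2$. The maps $b_1,\sigma_1$ are bounded, and $f_1$ is bounded in $L^2(\nu_1)$.

\medskip\noindent{\bf Assumption 2.} For $p=(x,z)$ and $p'=(x',z')$ put
\begin{align*}
Q(p,p')={}&2\langle z-z',b_2(p)-b_2(p')\rangle+\sum_{i=2,3}\|\sigma_i(p)-\sigma_i(p')\|_{\rm HS}^2\\
&+\|f_2(p,\cdot)-f_2(p',\cdot)\|^2_{L^2(\nu_2)}.
\end{align*}
There is $c_0>0$ such that $Q(p,p')\leq-2c_0|z-z'|^2$ whenever $x=x'$.

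\medskip\noindent{\bf Assumption 3.} The square matrices $\sigma_1,\sigma_2$ have bounded inverses.

\medskip
By Young's inequality, for all $p,p'$,
\begin{equation}\label{dis}
Q(p,p')\leq-c_0|z-z'|^2+C|x-x'|^2.
\end{equation}
The system has a unique strong solution. The It\^o formula and \eqref{dis} with $p'=0$ give $\e\frac{\dif}{\dif t}\mE|Z^\e_t|^2\leq-\frac{c_0}2\mE|Z^\e_t|^2+C(1+\mE|X^\e_t|^2)$. Since the slow coefficients are bounded, we get
\begin{equation}\label{mom}
\mE|X^\e_t-X^\e_s|^2\leq C|t-s|,\qquad\sup_{t\leq T}\mE|S^\e_t|^2\leq C.
\end{equation}

The following lemma shows that the system forgets its fast state, and the fine details of its slow state, even when $B$ and $N_2^\e$ are known.

\begin{lemma}\label{coup}
Let $s<t$, let $S^p$ be the solution of \eqref{sys} started from $p=(x,z)$ at time $s$, and let $\eta$ denote the increments of $(B,N_2^\e)$ on $[s,t]$. Then
\[
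\|\Law(S^p_t,\eta)-\Law(S^{p'}_t,\eta)\|_{\rm var}\leq C\,\frac{|x-x'|+\sqrt\e|z-z'|}{\sqrt{t-s}}.
\]
\end{lemma}

\begin{proof}
Write $S=S^p$. On $[s,t)$ let $S'$ start from $p'$ and solve \eqref{sys} with the same noises and the additional drift $(S_r-S'_r)/(t-r)$. By Assumption 1 and \eqref{dis}, the functions $\alpha_1=\mE|X-X'|^2$ and $\alpha_2=\mE|Z-Z'|^2$ satisfy, for some $C_1>0$,
\[
\alpha_1'\leq C_1(\alpha_1+\alpha_2)-\frac{2\alpha_1}{t-r},\qquad
\e\alpha_2'\leq-c_0\alpha_2+C\alpha_1-\frac{2\e\alpha_2}{t-r}.
\]
So $\alpha=\alpha_1+C_1c_0^{-1}\e\alpha_2$ satisfies $\alpha'\leq C\alpha-2\alpha/(t-r)$, and
\begin{equation}\label{alpha}
\alpha(r)\leq C\alpha(s)\frac{(t-r)^2}{(t-s)^2}.
\end{equation}
The additional drift amounts to replacing $(V,W)$ by $(V,W)+\int\theta_r\dif r$, where
\[
\theta_r=\frac{\big(\sigma_1^{-1}(S'_r)(X_r-X'_r),\ \sqrt\e\,\sigma_2^{-1}(S'_r)(Z_r-Z'_r)\big)}{t-r}.
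\]
By \eqref{alpha}, $\mE\int_s^t|\theta_r|^2\dif r\leq C\alpha(s)/(t-s)$.

Fix $r<t$, and switch the additional drift off when $\int|\theta|^2$ reaches a level $R$. Girsanov's theorem gives a measure $\mQ'$ under which the shifted noises have the law of the original ones. The relative entropy of $\mQ$ with respect to $\mQ'$ is at most $\frac12\mE\int_s^t|\theta|^2$. Applying Pinsker's inequality and letting $R\to\infty$, we obtain
\[
\|\Law(S'_r,\eta)-\Law(S^{p'}_r,\eta)\|^2_{\rm var}\leq C\alpha(s)/(t-s).
\]
As $r\uparrow t$, we have $S^{p'}_r\to S^{p'}_t$ and, by \eqref{alpha}, $S'_r\to S^p_t$ in probability. The variation norm is weakly lower semicontinuous, so the lemma follows.
\end{proof}

\subsection{The fast equation}
Freeze $x$ in the second equation of \eqref{sys}, set $\e=1$, and drive it by two-sided noises on a Borel probability space $(\mathsf E,\mathsf m)$. By Assumption 2, the value at time $0$ of the solution started from $0$ at time $-\tau$ converges in $L^2(\mathsf m)$ as $\tau\to\infty$. Call the limit $\zeta(x,\cdot)$. By \eqref{dis},
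\begin{equation}\label{zeta}
\|\zeta(x,\cdot)-\zeta(x',\cdot)\|_{L^2(\mathsf m)}\leq C|x-x'|,
\end{equation}
so $\zeta$ has a jointly measurable version. Its law is the invariant measure of the frozen equation. For Lipschitz $\varphi$ on $\mR^{n+m}$ put $\bar\varphi(x)=\int\varphi(x,\zeta(x,e))\mathsf m(\dif e)$. This function is Lipschitz, and the frozen solution $Z^{x,z}$ started from $z$ satisfies
\begin{equation}\label{erg}
|\mE\varphi(x,Z^{x,z}_\tau)-\bar\varphi(x)|\leq C_\varphi(1+|x|+|z|)e^{-c_0\tau}.
\end{equation}

\begin{lemma}\label{lln}
For bounded Lipschitz $\varphi$ and $s<t$, $\int_s^t[\varphi(S^\e_r)-\bar\varphi(X^\e_r)]\dif r\to0$ in $L^2(\mQ)$.
\end{lemma}

\begin{proof}
We may assume $\bar\varphi=0$. Let $r'=r-\sqrt\e\geq0$, and let $\hat Z$ solve the fast equation on $[r',r]$ from $Z^\e_{r'}$, with the slow variable frozen at $X^\e_{r'}$. By \eqref{dis} and \eqref{mom}, $\mE|Z^\e_r-\hat Z_r|^2\leq C\sqrt\e$. Together with \eqref{erg} this gives $\mE\big|\mE[\varphi(S^\e_r)|\sF_{r'}]\big|\leq C\e^{1/4}$. Hence $|\mE\varphi(S^\e_{r_1})\varphi(S^\e_{r_2})|\leq C\e^{1/4}$ if $|r_1-r_2|\geq\sqrt\e$, and it remains to expand the square of the integral.
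\end{proof}

\subsection{The averaged equation}
For $g\in C_c^\infty(\mR^n)$ and $p=(x,z)$ put
\begin{align*}
\cL g(p)={}&b_1(p)\cdot\nabla g(x)+\frac12\operatorname{tr}\big(\sigma_1\sigma_1^T(p)\nabla^2g(x)\big)\\
&+\int_{\mU_1}\big[g(x+f_1(p,u))-g(x)-f_1(p,u)\cdot\nabla g(x)\big]\nu_1(\dif u).
\end{align*}
By Taylor's formula $\cL g$ is bounded and Lipschitz. The operator $\bar\cL g=\overline{\cL g}$ is the generator of the equation with drift $\bar b_1$, diffusion coefficient $(\overline{\sigma_1\sigma_1^T})^{1/2}$ and jump coefficient $f_1(x,\zeta(x,e),u)$, where the marks $(u,e)$ have intensity $\nu_1\otimes\mathsf m$. These coefficients are bounded and Lipschitz, the last one in $L^2(\nu_1\otimes\mathsf m)$. Here we use \eqref{zeta} and the fact that the square root is Lipschitz on uniformly positive definite matrices. So the martingale problem for $\bar\cL$ is well posed \cite{js,kur}.

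Let $X^0$ be its solution from $x_0$. It is a Markov process without fixed jump times. We write $P^0$ for its law on $\mD$, $E^0$ for the corresponding expectation, and $\bar T_t$ for its transition kernel.

\begin{theorem}\label{avg}
Let $G^\e$, $\e\to0$, be a uniformly integrable sequence of probability densities. Suppose that under $G^\e\mQ$ the noises $V$ and $N_1$ are still an $(\sF_t)$-Brownian motion and an $(\sF_t)$-Poisson random measure with intensity $\dif t\,\nu_1(\dif u)$. Then the law of $X^\e$ under $G^\e\mQ$ converges to $P^0$.
\end{theorem}

\begin{proof}
Under $G^\e\mQ$ the first equation of \eqref{sys} still holds and has bounded coefficients. So the laws are tight by Aldous's criterion, and $g(X^\e_t)-\int_0^t\cL g(S^\e_r)\dif r$ is a martingale. By Lemma \ref{lln} and uniform integrability, the bounded variables $\int_s^t[\cL g(S^\e_r)-\bar\cL g(X^\e_r)]\dif r$ tend to zero in $L^1(G^\e\mQ)$. Since $\bar\cL g$ is bounded and continuous, every limit point solves the martingale problem for $(\bar\cL,\delta_{x_0})$.
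\end{proof}

Take $G^\e=1$ with arbitrary initial points, and let $\e\to0$ in Lemma \ref{coup}. This gives
\begin{equation}\label{sf}
\|\bar T_\tau(x,\cdot)-\bar T_\tau(x',\cdot)\|_{\rm var}\leq C|x-x'|/\sqrt\tau,\qquad0<\tau\leq T.
\end{equation}

\section{Nonlinear filtering problems}\label{fil}

\subsection{Observation schemes}
We regard $\mQ$ as a reference measure, under which the sensor is switched off. Some components of $B$, and the restriction of $N_2^\e$ to some set of marks, may be declared \emph{visible}. This choice may be empty. All other noises are \emph{hidden}, and $\sW_{s,t}$ is generated by their increments on $[s,t]$.

An \emph{observation scheme} gives, for each $\e$ and $0\leq s\leq t\leq T$, a $\sigma$-algebra $\sY_{s,t}$ which increases with the interval, and a random variable $\Lambda^\e_{s,t}\geq0$. They represent the data recorded during $[s,t]$ and their likelihood. The probability space, the visible noise and the $\sigma$-algebras may all depend on $\e$. Put $\sY=\sY_{0,T}$ and $\sF_t=\sW_{0,t}\vee\sY_{0,t}$.

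\medskip\noindent{\bf Assumption 4.}
\begin{enumerate}[(i)]
\item Under $\mQ$, $\sY$ is independent of $\sW_{0,T}$. The increments of the visible noise on $[s,t]$ are $\sY_{s,t}$-measurable and independent of $\sY_{0,s}$.
\item For fixed $s<t$, as $\e\to0$,
\[
\sup\{|\mQ(A\cap A')-\mQ(A)\mQ(A')|:A\in\sY_{0,s},\ A'\in\sY_{t,T}\}\to0.
\]
\item $\Lambda^\e_{r,t}=\Lambda^\e_{r,s}\Lambda^\e_{s,t}$ and $\mE[\Lambda^\e_{s,t}|\sF_s]=1$ for $r\leq s\leq t$. There are numbers $0\leq r_\e\to0$ such that $\Lambda^\e_{s,t}$ is measurable with respect to $\sigma(S^\e_{s'})\vee\sW_{s',t}\vee\sY_{s',t}$, where $s'=(s-r_\e)\vee0$.
\item Under each $\Lambda^\e_{s,t}\mQ$, the noises $V$ and $N_1$ are still a Brownian motion and a Poisson random measure with intensity $\dif r\,\nu_1(\dif u)$ for the filtration $(\sF_r)$.
\end{enumerate}

\medskip\noindent{\bf Assumption 5.} The scheme has \emph{information rate at most $K$}, where $K<\infty$:
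\[
\limsup_{\e\to0}\mE\Phi(\Lambda^\e_I)\leq K|I|,\qquad I\in\cI.
\]

\medskip
The quantity $\mE\Phi(\Lambda^\e_I)$ is the relative entropy produced by switching the sensor on during $I$. By \eqref{phi}, the variables $\Lambda^\e_I$ are uniformly integrable along every sequence $\e\to0$. The true law is $\mP^\e=\Lambda^\e_{0,T}\mQ$.

\begin{remark}\label{cases}
The following observations satisfy Assumptions 4 and 5. In all three cases the reference data on disjoint intervals are independent, and (iv) follows by conditioning on the signal noises or by Girsanov's theorem.

(a) \emph{Arbitrary readings.} Let $\Delta=\Delta_\e\to0$. At time $k\Delta$ a reading $y_k$ with values in a Polish space is taken. Given the noises of \eqref{sys}, the readings are independent, and the law of $y_k$ depends only on $S^\e|_{[(k-1)\Delta,k\Delta]}$. Suppose that the mutual information between $y_k$ and this piece of path is at most $K\Delta$. Under $\mQ$ let the $y_k$ have their true marginal laws and be independent of each other and of the noises. Let $\Lambda^\e_{s,t}$ be the product of the conditional densities over $s<k\Delta\leq t$. Then $\mE\Phi(\Lambda^\e_{s,t})$ is the sum of the mutual informations.

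(b) \emph{It\^o--L\'evy observations of both components.} One observes a Brownian motion of any dimension with drift $h^\e(t,S^\e_t)$ and a point process with intensity $\lambda^\e(t,S^\e_{t-},u)\nu^\e(\dif u)$, with noises independent of the signal. By Theorem \ref{CM} it suffices that $\mE[\frac12|h^\e|^2+\int\Phi(\lambda^\e)\dif\nu^\e](t,S^\e_t)\leq K$ for all $t,\e$. The functions $h,\lambda$ in \cite[Assumption 4]{q17} satisfy this for some $K$.

(c) \emph{Noise shared with the fast component.} Let $\sigma_3$ be bounded and $h^\e(t,x,z)$ be bounded uniformly in $\e$. Declare $B$ visible, take $Y=B$ as the data, and put
\[
\Lambda^\e_{s,t}=\cE_{s,t}\Big(\int h^\e\cdot\dif B-\int\sigma_2^{-1}\sigma_3h^\e\cdot\dif W\Big).
\]
Under $\mP^\e$, the processes $B'=B-\int h^\e\dif t$ and $W'=W+\int\sigma_2^{-1}\sigma_3h^\e\dif t$ are independent Brownian motions. The signal solves \eqref{sys} with $(W',B')$, and $\dif Y=h^\e\dif t+\dif B'$.
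\end{remark}

Let $\Pi^\e_t$ be the conditional law under $\mP^\e$ of the stopped path $X^\e_{\cdot\wedge t}$ given $\sY_{0,t}$. Its image under the continuous map $\omega\mapsto\omega_T$ is the filtering
\[
\pi^\e_t(\psi)=\mE^{\mP^\e}[\psi(X^\e_t)|\sY_{0,t}].
\]
Define random measures on $\mD$ by $\rho^\e_{s,t}(F)=\mE[\Lambda^\e_{s,t}F(X^\e)|\sY]$. By Assumption 4(i), conditioning an $\sF_t$-measurable variable on $\sY$ or on $\sY_{0,t}$ gives the same result. So the Kallianpur--Striebel formula reads
\begin{equation}\label{KS}
\Pi^\e_t(F)=\frac{\rho^\e_{0,t}\big(F(\omega_{\cdot\wedge t})\big)}{\rho^\e_{0,t}(1)}.
\end{equation}

\subsection{It\^o--L\'evy filterings of the averaged system}

\begin{definition}\label{IL}
An \emph{It\^o--L\'evy sensor of rate at most $K$} consists of a $\sigma$-finite Borel measure space $(\mU,\nu)$ and Borel maps $H:[0,T]\times\mR^n\to l^2$ and $\lambda:[0,T]\times\mR^n\times\mU\to[0,\infty)$ such that
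\begin{equation}\label{rate}
E^0\Big[\frac12|H(t,\omega_t)|^2+\int_\mU\Phi(\lambda(t,\omega_t,u))\nu(\dif u)\Big]\leq K\quad\text{for a.e. }t.
\end{equation}
\end{definition}

Let $(\beta,N)$ be as in Theorem \ref{CM}, on a space with probability $\bP$ and expectation $\bE$. The likelihood of the sensor is
\begin{equation}\label{L}
L_{s,t}(\omega)=\cE_{s,t}\Big(\int H(r,\omega_r)\cdot\dif\beta_r+\iint(\lambda(r,\omega_r,u)-1)\tilde N(\dif r,\dif u)\Big).
\end{equation}
Under $\mP^0=L_{0,T}\cdot(P^0\otimes\bP)$ the path $X^0=\omega$ has law $P^0$. Given this path, $\beta$ is a Brownian motion with drift $H(t,X^0_t)$ and $N$ is an independent Poisson random measure with intensity $\lambda(t,X^0_t,u)\dif t\,\nu(\dif u)$. Let $\Pi^0_t$ be the conditional law of $X^0_{\cdot\wedge t}$ given $(\beta,N)$ up to time $t$. It is given by \eqref{KS} with $L_{0,t}P^0$ in place of $\rho^\e_{0,t}$.

\begin{definition}\label{cvg}
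The filterings of a scheme \emph{converge} to the filtering of a sensor if, for all $t_1,\dots,t_j\in[0,T]$, the law of $(X^\e,\Pi^\e_{t_1},\dots,\Pi^\e_{t_j})$ under $\mP^\e$ converges to the law of $(X^0,\Pi^0_{t_1},\dots,\Pi^0_{t_j})$ under $\mP^0$.
\end{definition}

\begin{lemma}\label{tofil}
Let a scheme satisfy Assumptions 4 and 5, and let $L$ be given by \eqref{L} for a sensor of rate at most $K$. Suppose that along a sequence $\e\to0$ the family $(\rho^\e_{0,t})_{t\ {\rm dyadic}}$ converges in law under $\mQ$ to $(L_{0,t}P^0)_{t\ {\rm dyadic}}$. Then the filterings converge along this sequence.
\end{lemma}

\begin{proof}
Let $t'\leq t\leq t''$ with $t',t''$ dyadic. By the martingale property,
\[
\mE\|\rho^\e_{0,t}-\rho^\e_{0,t'}\|_{\rm var}\leq\mE|\Lambda^\e_{0,t''}-\Lambda^\e_{0,t'}|\leq R\,\mE|\Lambda^\e_{t',t''}-1|+2\mE[\Lambda^\e_{0,t'};\Lambda^\e_{0,t'}>R].
\]
For $R\geq e^2$ the upper limit of the right side is at most $R\sqrt{2K(t''-t')}+4KT/\log R$. The same bound holds for $L$. So the joint convergence extends to all times.

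For bounded continuous $F$ and $\Psi$,
\[
\mE^{\mP^\e}[F(X^\e)\Psi(\Pi^\e_{t_1},\dots,\Pi^\e_{t_j})]=\mE[\rho^\e_{0,T}(F)\Psi(\Pi^\e_{t_1},\dots,\Pi^\e_{t_j})].
\]
The integrand on the right is a uniformly integrable function of the measures $\rho^\e_{0,t}$. This function is continuous at almost every value of the limit. Indeed, stopping at $t_i$ is $P^0$-a.s. continuous, and $E^0L_{0,t_i}=0$ forces $E^0L_{0,T}=0$. Hence we may pass to the limit.
\end{proof}

\section{Convergence of nonlinear filterings}\label{lim}

We first obtain an abstract limit of the likelihoods, and then identify it.

\begin{definition}\label{flow}
A \emph{likelihood flow of rate at most $K$} is a family $(L_I)_{I\in\cI}$ of nonnegative random elements of $L^1(P^0)$, on a space with probability $\bP$, with the following properties.
\begin{enumerate}[(L1)]
\item $L_{r,t}=L_{r,s}L_{s,t}$, and $L_I$ is a.s. a $\sD_I$-measurable function of $\omega$.
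\item The $\sigma$-algebras $\sG_I=\sigma(L_J:J\subset I)$ of nonoverlapping intervals are independent.
\item $\bE L_I(\omega)=1$ for $P^0$-a.e. $\omega$, and $E^0\bE\Phi(L_I)\leq K|I|$.
\end{enumerate}
\end{definition}

We always use $\sD_I\otimes\sG_I$-measurable versions of $L_I$. By Theorem \ref{CM}, \eqref{L} defines a likelihood flow.

\begin{lemma}\label{comp}
Under Assumptions 1--5, every sequence $\e\to0$ has a subsequence along which $(\rho^\e_I)_{I\in\cI}$ converges in law under $\mQ$ to $(L_IP^0)_{I\in\cI}$, where $L$ is a likelihood flow of rate at most $K$. Moreover, along this subsequence, for $I=[s,t]\in\cI$ and Borel sets $D$ with $P^0(\omega_s\in\partial D)=0$,
\begin{equation}\label{loc}
\rho^\e_I(\omega_s\in D)-\mE[\Lambda^\e_I1_D(X^\e_s)|\sY_{s,t}]\to0\quad\text{in }L^1(\mQ).
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1.} We construct the limit.

Let $\Gamma^\e$ be the conditional law under $\mQ$ of $(X^\e,(\Lambda^\e_I)_{I\in\cI})$ given $\sY$. It is a random probability measure on $\mD\times[0,\infty)^\cI$, whose coordinates we denote by $(\omega,(y_I))$. The mean measures are tight. So along a subsequence $\Gamma^\e$ converges in law to a random probability measure $\Gamma$, and $y_{r,t}=y_{r,s}y_{s,t}$ holds $\Gamma$-a.s.

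The $\omega$-marginal of $\Gamma$ is a.s. $P^0$. Otherwise there would be a bounded continuous $F$ and $\kappa>0$ such that the events $A^\e=\{\mE[F(X^\e)|\sY]>E^0F+\kappa\}$ have probability at least $\kappa$ for small $\e$ in the subsequence. By Assumption 4(i), Theorem \ref{avg} applies to $G^\e=1_{A^\e}/\mQ(A^\e)$, and this gives a contradiction.

Let $L_I(\omega)=\Gamma[y_I|\omega]$. Since $\rho^\e_I(F)=\Gamma^\e(y_IF)$, uniform integrability shows that the $\rho^\e_I$ converge to $L_IP^0$, jointly with $\Gamma^\e$. Theorem \ref{avg} with $G^\e=\Lambda^\e_I$ gives $\bE E^0[L_IF]=E^0F$. By Jensen's inequality and Fatou's lemma,
\[
E^0\bE\Phi(L_I)\leq\bE\Gamma(\Phi(y_I))\leq K|I|.
\]
This proves (L3), and also $\bE\Gamma(|y_I-1|)\leq\sqrt{2K|I|}$.

For dyadic $s$, let $\sA_s^-$ be generated by $\omega_r$, $r\leq s$, and $y_I$, $I\subset[0,s]$. Let $\sA_s^+$ be generated by $\omega_r$, $r\geq s$, and $y_I$, $I\subset[s,T]$. If dyadic times $s'$ decrease to $s$ fast enough, then a.s. $y_{s',t}\to y_{s,t}$ and $\omega_{s'}\to\omega_s$ $\Gamma$-a.s. Hence, a.s. and up to $\Gamma$-null sets,
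\begin{equation}\label{gap}
\sA^+_s=\bigvee_{s'>s}\sA^+_{s'},\qquad s<T.
\end{equation}

{\bf Step 2.} We show that, across a gap, the future depends on the past only through the slow state.

Fix dyadic $s<s'<t$. Let $F^+$ be a continuous function, bounded by $1$, of finitely many coordinates $\omega_r$, $r\in[s',t]$, and $y_I$, $I\subset[s',t]$. We use the same symbol for its value at $(X^\e,\Lambda^\e)$. Put $s''=(s+s')/2$. For small $\e$, $F^+$ is measurable with respect to $\sigma(S^\e_{s''})\vee\sW_{s'',t}\vee\sY_{s'',t}$. Integrating out the hidden noise after $s''$, we get
\[
\mE[F^+|\sW_{0,s''}\vee\sY]=\chi_0(S^\e_{s''}),
\]
where $\chi_0$ is a jointly measurable, $\sY_{s'',t}$-measurable random function bounded by $1$.

Let $\eta$ now denote the increments of the visible noise on $[s,s'']$. Let $k(p,\eta;\cdot)$ be the conditional law, given $\eta$, of the solution at time $s''$ started from $p$ at time $s$. Integrating out the hidden noise on $[s,s'']$ gives
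\[
\mE[F^+|\sW_{0,s}\vee\sY]=\chi(S^\e_s),\qquad\chi(p)=\int\chi_0(p')k(p,\eta;\dif p').
\]
The function $\chi$ is $\sY_{s,t}$-measurable, and
\[
|\chi(p)-\chi(p')|\leq\|k(p,\eta;\cdot)-k(p',\eta;\cdot)\|_{\rm var}.
\]
The mean of the right side is the variation distance between the joint laws with $\eta$, so it is bounded by Lemma \ref{coup}. Since $\eta$ is independent of $\sF_s$, this bound may be used with $\sF_s$-measurable $p,p'$.

Let $\kappa>0$. By \eqref{mom} there are a finite partition $\{D_j\}$ of $\mR^n$ with $P^0(\omega_s\in\partial D_j)=0$ and points $x_j$ such that $\sum_j\mE[|X^\e_s-x_j|;X^\e_s\in D_j]\leq\kappa$ for all $\e$. Put $\chi^\e_j=\chi(x_j,z_0)$ and
\[
\Delta^\e=\mE\Big[\Big|\chi(S^\e_s)-\sum_j\chi^\e_j1_{D_j}(X^\e_s)\Big|\;\Big|\;\sY\Big].
\]
Then $\mE\Delta^\e\leq C(\kappa+\sqrt\e)$, where $C$ depends on $s'-s$ but not on $\kappa$. Let $F^-$ be a continuous function, bounded by $1$, of finitely many of the coordinates which generate $\sA_s^-$. Its value at $(X^\e,\Lambda^\e)$ is $\sF_s$-measurable. Therefore
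\begin{equation}\label{split}
\Big|\Gamma^\e(F^-F^+)-\sum_j\chi^\e_j\,\Gamma^\e\big(F^-1_{D_j}(\omega_s)\big)\Big|\leq\Delta^\e.
\end{equation}

{\bf Step 3.} We prove (L1).

Along a further subsequence, $(\Gamma^\e,(\chi_j^\e),\Delta^\e)$ converges in law to some $(\Gamma,(\chi_j),\Delta)$ with $\bE\Delta\leq C\kappa$. The integrands in \eqref{split} are $\Gamma$-a.s. continuous by Step 1, so \eqref{split} passes to the limit. Taking the supremum over a countable dense family of $F^-$, we get
\[
\Big\|\Gamma[F^+|\sA_s^-]-\sum_j\chi_j1_{D_j}(\omega_s)\Big\|_{L^1(\Gamma)}\leq\Delta.
\]
Hence $\bE\|\Gamma[F^+|\sA^-_s]-\Gamma[F^+|\omega_s]\|_{L^1(\Gamma)}\leq2C\kappa$. The left side does not depend on $\kappa$, so it vanishes. Using countably many $F^+$ and \eqref{gap}, we find that a.s. $\sA_s^-$ and $\sA_s^+$ are conditionally independent under $\Gamma$ given $\omega_s$. Thus, for nonnegative $\sA_s^\pm$-measurable $\xi^\pm$,
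\begin{equation}\label{fact}
\Gamma[\xi^-\xi^+|\omega]=\Gamma[\xi^-|\sD_{0,s}]\,\Gamma[\xi^+|\sD_{s,T}].
\end{equation}
It follows that $L_{r,t}=L_{r,s}L_{s,t}$, and that $L_{s,t}$ is measurable with respect to both $\sD_{0,t}$ and $\sD_{s,T}$. By the Markov property of $P^0$ it is $\sD_{s,t}$-measurable.

{\bf Step 4.} We prove (L2) and \eqref{loc}.

Take $F^-=1$ in \eqref{split}. By Step 1, $\Gamma^\e(\omega_s\in D_j)\to P^0(\omega_s\in D_j)$ in probability. Since $\kappa$ is arbitrary,
\begin{equation}\label{meas}
\Gamma^\e(F^+)-\mE[\Gamma^\e(F^+)|\sY_{s,t}]\to0\quad\text{in }L^1(\mQ).
\end{equation}
For dyadic $r<s$, the restriction of $\Gamma^\e$ to $\sA_r^-$ is $\sY_{0,r}$-measurable. By \eqref{meas} and Assumption 4(ii), the restrictions of $\Gamma$ to $\sA_r^-$ and to $\sA_{s'}^+$ are independent random measures whenever $r<s'$. By \eqref{gap} this remains true for $s'=r$. By \eqref{fact}, the first restriction determines $L_I$ for $I\subset[0,r]$, and the second determines $L_I$ for $I\subset[r,T]$. So $\sG_{0,r}$ and $\sG_{r,T}$ are independent for every dyadic $r$, which gives (L2).

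Finally, $y_{s,t}1_D(\omega_s)$ can be approximated in $L^1(\bE\Gamma)$ by bounded continuous functions $F^+$ of $(y_{s',t},\omega_{s'})$ with $s'>s$. By uniform integrability, the error of such an approximation in $L^1(\mE\Gamma^\e)$ converges to its error in $L^1(\bE\Gamma)$. So \eqref{meas} extends to $y_{s,t}1_D(\omega_s)$, and this is \eqref{loc}.
\end{proof}

\begin{lemma}\label{rep}
Every likelihood flow of rate at most $K$ has the same law as the flow \eqref{L} of an It\^o--L\'evy sensor of rate at most $K$.
\end{lemma}

\begin{proof}
For $\omega$ outside a null set, the real random variables $L_I(\omega)$ are multiplicative, have mean one, and are independent on nonoverlapping intervals. Put
\[
a_I(\omega)=-2\log\bE\sqrt{L_I(\omega)},\qquad U_I=e^{a_I/2}\sqrt{L_I}.
\]
Then $a_I\geq0$ is additive in $I$, $U_I$ is multiplicative, $\bE U_I=1$ and $\bE U_I^2=e^{a_I}$. Jensen's inequality under $L_I\bP$ gives $a_I\leq\bE\Phi(L_I)$. Hence
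\begin{equation}\label{aK}
E^0a_I\leq K|I|.
\end{equation}

{\bf Step 1.} We show that $\max_{J\in\cI_q}a_J(\omega)\to0$ as $q\to\infty$, for a.e. $\omega$.

Identify the intervals of $\bigcup_q\cI_q$ with the cylinders of the Cantor space $\{0,1\}^{\mathbb N}$. Nonnegative additive interval functions then become finite measures, and we have to show that $a(\omega)$ has no atoms. For $\xi\in L^2(\sG_{0,T})$ define a measure by
\[
m_\xi([s,t])=\bE\big|\bE[\xi|\sG_{0,t}]-\bE[\xi|\sG_{0,s}]\big|^2,
\]
with $\sG_{0,0}$ trivial. For each point $c$, the map $\xi\mapsto m_\xi(\{c\})^{1/2}$ is a continuous seminorm. Since $L^2(\sG_{0,T})$ is separable, a single countable set contains the atoms of all the $m_\xi$.

For $\xi=U_{0,T}(\omega)$ we have $m_\xi([s,t])=e^{a_{0,s}}(e^{a_{s,t}}-1)\geq a_{s,t}$. So the atoms of $a(\omega)$ lie in a countable set which does not depend on $\omega$. By \eqref{aK}, each point of this set has mass zero for a.e. $\omega$.

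{\bf Step 2.} We construct an additive logarithm of $U$.

Fix such an $\omega$. For large $q$ put $\Sigma_q=\sum(U_J-1)$, the sum being over $J\in\cI_q$ with $J\subset I$. For $q'\geq q$, independence gives
\[
\bE[\Sigma_q\Sigma_{q'}]=\bE[U_I\Sigma_{q'}]=\bE\Sigma_{q'}^2=\sum_{J\in\cI_{q'},\,J\subset I}(e^{a_J}-1).
\]
By Step 1 this tends to $a_I$. So $\Sigma_q$ converges in $L^2(\bP)$ to a centered variable $M_I(\omega)$. It is additive in $I$, it has a $\sD_I\otimes\sG_I$-measurable version, and $\bE M_I^2=\bE[U_IM_I]=a_I$. These identities yield
\begin{equation}\label{exp}
\bE\Big|U_I-\prod_{J\in\cI_q,\,J\subset I}(1+M_J)\Big|^2=e^{a_I}-\prod_{J\in\cI_q,\,J\subset I}(1+a_J)\to0.
\end{equation}

{\bf Step 3.} We represent $M$ by stochastic integrals whose integrands depend only on the present state.

Let $\mH=L^2(P^0)$ and $\mH_I=L^2(\sD_I,P^0)$. The $M_I$ are centered $\mH_I$-valued random variables, independent on nonoverlapping intervals, and $\bE\|M_I\|^2\leq K|I|$ by \eqref{aK}. Theorem \ref{LK}, applied in $\mH_I$, gives pairs $(A_I,\mathsf n_I)$. By uniqueness in $\mH$ they are additive in $I$, and
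\[
\operatorname{tr}A_I+\int\|v\|^2\mathsf n_I(\dif v)\leq K|I|.
\]
By the Radon--Nikodym theorem and disintegration, $A_I=\int_IA_t\dif t$ and $\mathsf n_I=\int_I\mathsf n_t\dif t$. For a.e. $t$, the subspace $\bigcap_{I\ni t}\mH_I$ contains the range of $A_t^{1/2}$ and carries $\mathsf n_t$.

A monotone family of closed subspaces of a separable Hilbert space has at most countably many discontinuities. So, for all but countably many $t$,
\[
\bigcap_{I\ni t}\mH_I\subset L^2(\sD_{0,t})\cap L^2(\sD_{t,T})=L^2(\sigma(\omega_t)),
\]
where the equality follows from the Markov property.

Let $(e_j)$ be an orthonormal basis of $\mH$, and let $\nu$ be Lebesgue measure on $\mU=\mR_+$. By randomization, $\mathsf n_t$ is the restriction to $\mH\setminus\{0\}$ of the image of $\nu$ under a map $u\mapsto v_{t,u}$ which is measurable in $(t,u)$. Disintegrating $\dif t\,P^0(\dif\omega)$ with respect to $(t,\omega_t)$, we find Borel functions $\phi=(\phi^j)$ and $v$ such that, almost everywhere,
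\[
(A_t^{1/2}e_j)(\omega)=\phi^j(t,\omega_t),\qquad v_{t,u}(\omega)=v(t,\omega_t,u).
\]
With $(\beta,N)$ as in Theorem \ref{CM}, put
\[
M'_I(\omega)=\int_I\phi(t,\omega_t)\cdot\dif\beta_t+\int_I\int_\mU v(t,\omega_t,u)\tilde N(\dif t,\dif u).
\]
As $\mH$-valued families, $M$ and $M'$ have independent increments with the same characteristic functions, and so they have the same law. In particular $\bE M'_I(\omega)^2=a_I(\omega)$ for a.e. $\omega$.

{\bf Step 4.} We identify the flow.

For such $\omega$, the martingale $M'(\omega)$ has independent increments and the continuous deterministic bracket $a(\omega)$. Thus $U'_I=\cE_I(M')$ satisfies $\bE U'_I=1$, $\bE(U'_I)^2=e^{a_I}$ and $\bE[U'_IM'_I]=a_I$. So \eqref{exp} holds also for $(U',M')$. Therefore $U$ and $U'$ are obtained from $M$ and $M'$ by the same limit in measure, and $(L_I)$ has the law of $(e^{-a_I}(U'_I)^2)$. By the product formula for stochastic exponentials,
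\[
e^{-a_I}(U'_I)^2=\cE_I(2M'+[M']-a)=\cE_I\Big(\int2\phi\cdot\dif\beta+\iint(2v+v^2)\dif\tilde N\Big).
\]
This is \eqref{L} with $H=2\phi$ and $\lambda=(1+v)^2$. Since $(\sqrt\lambda-1)^2\leq v^2$, Theorem \ref{CM} applies for a.e. $\omega$. By (L3), the integral of the left side of \eqref{rate} over any $I\in\cI$ is at most $K|I|$. This gives \eqref{rate}.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{main}
Under Assumptions 1--5, every sequence $\e\to0$ has a subsequence along which the filterings converge, in the sense of Definition \ref{cvg}, to the filtering of $X^0$ under an It\^o--L\'evy sensor of rate at most $K$.
\end{theorem}

\begin{proof}
Lemma \ref{comp} gives the subsequence and a limiting flow. By Lemma \ref{rep} this flow has the law of \eqref{L}, and Lemma \ref{tofil} applies.
\end{proof}

\begin{remark}
Subsequences cannot be avoided, because the observations for different $\e$ are unrelated.
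\end{remark}

\section{A reduced filtering and the converse theorem}\label{rc}

Throughout the section $q\geq1$, $\delta=T2^{-q}$ and $t_k=k\delta$. For a likelihood flow put
\[
L_k=L_{t_k,t_{k+1}},\qquad g_k(x)=E^0[L_k|\omega_{t_k}=x].
\]
The random functions $g_k$ are independent. The next lemma shows that they may replace the flow, with an error which is uniform over all flows of a given rate.

\begin{lemma}\label{freeze}
There are numbers $\vartheta_0(q)\to0$, depending only on $K$ and $T$, such that for every likelihood flow of rate at most $K$, every $1\leq j\leq2^q$ and every measurable $F$ on $\mD$ with $|F|\leq1$,
\[
\bE\Big|E^0\Big[F\Big(L_{0,t_j}-\prod_{k<j}g_k(\omega_{t_k})\Big)\Big]\Big|\leq\vartheta_0(q).
\]
\end{lemma}

\begin{proof}
Let $R\geq e^2$, and put
\[
\xi^1_k=L_k\wedge R+\bE(L_k-R)_+,\qquad\xi^0_k=E^0[\xi^1_k|\omega_{t_k}]=E^0[\xi^1_k|\sD_{0,t_k}].
\]
These variables are bounded and have $\bP$-mean one. By \eqref{phi} and \eqref{prod}, replacing $L_k$ by $\xi^1_k$ and $g_k$ by $\xi^0_k$ costs at most $8KT/\log R$.

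Let $w^i_k(\omega)$ be the $\bP$-variance of $\xi^i_k(\omega)$. Since $(r\wedge R-1)^2\leq4R\,\Phi(r)$, we have $E^0w^0_k\leq E^0w^1_k\leq4RK\delta$. Let $G=\{\omega:\sum_k(w^0_k+w^1_k)\leq R^2\}$. Replacing $F$ by $F1_G$ costs at most $2P^0(G^c)\leq16KT/R$.

Now take two independent paths $\omega,\omega'$ with law $P^0$, and write $E^{00}$ for the expectation over both. Let $c^{ii'}_k$ be the $\bP$-covariance of $\xi^i_k(\omega)$ and $\xi^{i'}_k(\omega')$, and put $\Theta^{ii'}=\prod_{k<j}(1+c^{ii'}_k)$. By (L2),
\begin{equation}\label{two}
\bE\Big|E^0\Big[F1_G\Big(\prod_{k<j}\xi^1_k-\prod_{k<j}\xi^0_k\Big)\Big]\Big|^2\leq E^{00}\big[1_{G\times G}|\Theta^{11}-\Theta^{10}-\Theta^{01}+\Theta^{00}|\big].
\end{equation}
We have $|c^{ii'}_k|^2\leq w^i_k(\omega)w^{i'}_k(\omega')$. As the two paths are independent, $E^{00}|c^{ii'}_k|^2\leq(4RK\delta)^2$. On $G\times G$ we have $\sum_k|c^{ii'}_k|\leq R^2$, and comparing each product with the exponential of the sum gives
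\[
|\Theta^{ii'}-\Theta^{00}|\leq e^{R^2}\Big(\Big|\sum_{k<j}(c^{ii'}_k-c^{00}_k)\Big|+\sum_{k<j}|c^{ii'}_k|^2+\sum_{k<j}|c^{00}_k|^2\Big).
\]
The variable $c^{ii'}_k$ depends on the two paths up to time $t_{k+1}$, and its conditional mean given the two paths up to time $t_k$ is $c^{00}_k$. So the first sum is a sum of martingale differences, and its second moment is at most $16R^2K^2T\delta$. Hence \eqref{two} is at most $C_R\sqrt\delta$, where $C_R$ depends only on $R,K,T$. It remains to take
\[
\vartheta_0(q)=\inf_{R\geq e^2}\big\{8KT/\log R+16KT/R+C_R^{1/2}\delta^{1/4}\big\}.\qedhere
\]
\end{proof}

\subsection{The reduced filtering}
Cover the ball $\{|x|\leq2^q\}$ by finitely many cubes of a lattice with side $8^{-q}$. These cubes and the complement of their union are called \emph{cells}. We translate the lattice so that $P^0(\omega_{t_k}\in\partial D)=0$ for all cells $D$ and all $k$. For $x$ in a cell $D$ put
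\[
\hat g^\e_k(x)=\frac{\mE\big[\Lambda^\e_{t_k,t_{k+1}}1_D(X^\e_{t_k})\,\big|\,\sY_{t_k,t_{k+1}}\big]}{P^0(\omega_{t_k}\in D)},
\]
with the value $1$ if the denominator vanishes. Up to a factor independent of $x$, this is the probability of the cell given the data of one window, with the sensor on during that window, divided by its prior probability. Such quotients are known as scaled likelihoods in speech recognition \cite{bm}. Define
\begin{equation}\label{rec}
\hat\rho^\e_0=\delta_{x_0},\qquad\hat\rho^\e_{k+1}(\psi)=\hat\rho^\e_k\big(\hat g^\e_k\,\bar T_\delta\psi\big),\qquad\hat\pi^\e_k=\hat\rho^\e_k/\hat\rho^\e_k(1),
\end{equation}
and $\hat\pi^\e_k=\delta_{x_0}$ if $\hat\rho^\e_k(1)=0$. The full model enters only through $\hat g^\e_k$, which plays the role of a cell problem. Nothing but a measure on $\mR^n$ is passed from one window to the next.

\begin{theorem}\label{red}
There are numbers $\vartheta(q)\to0$, depending only on $K$, $T$ and the system \eqref{sys}, such that for every scheme satisfying Assumptions 4 and 5 and every bounded continuous $\psi$,
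\[
\limsup_{\e\to0}\ \max_{j\leq2^q}\ \mE^{\mP^\e}\big|\pi^\e_{t_j}(\psi)-\hat\pi^\e_j(\psi)\big|\leq\vartheta(q)\|\psi\|_\infty.
\]
\end{theorem}

\begin{proof}
Let $|\psi|\leq1$ and fix $j\geq1$. Write $\rho^\e(\psi)=\rho^\e_{0,t_j}(\psi(\omega_{t_j}))$. By \eqref{KS}, the expectation in the statement equals $\mE[\rho^\e(1)|\pi^\e_{t_j}(\psi)-\hat\pi^\e_j(\psi)|]$, which is at most
\begin{equation}\label{min}
\mE\min\big\{2\rho^\e(1),\ |\rho^\e(\psi)-\hat\rho^\e_j(\psi)|+|\rho^\e(1)-\hat\rho^\e_j(1)|\big\}.
\end{equation}
Choose a sequence attaining the upper limit, and a subsequence as in Lemma \ref{comp}. By \eqref{loc}, the finitely many values of the $\hat g^\e_k$ converge, jointly with $\rho^\e_{0,t_j}$, to those of
\[
\hat g_k(x)=E^0[L_k|\omega_{t_k}\in D],\qquad x\in D.
\]
The quantity $\hat\rho^\e_j(\psi)=E^0[\psi(\omega_{t_j})\prod_{k<j}\hat g^\e_k(\omega_{t_k})]$ is a fixed polynomial in these values. The minimum in \eqref{min} is uniformly integrable. So by Lemma \ref{freeze} and \eqref{prod}, the limit of \eqref{min} is at most
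\[
2\vartheta_0(q)+2\sum_kE^0\bE|g_k-\hat g_k|(\omega_{t_k}).
\]

To estimate the sum, let $\tau=T8^{-q}$. Define $g_k^*$ and $\hat g_k^*$ like $g_k$ and $\hat g_k$, with $L_{t_k+\tau,t_{k+1}}$ in place of $L_k$. By (L1)--(L3) and Pinsker's inequality, each of these changes is at most $\sqrt{2K\tau}$ in $L^1(P^0\otimes\bP)$. By the Markov property, $g^*_k=\bar T_\tau w$ for a random function $w\geq0$, which we may choose with $\bE w(x)=1$ for all $x$. Thus \eqref{sf} gives $\bE|g^*_k(x)-g^*_k(x')|\leq C|x-x'|/\sqrt\tau$. The unbounded cell has probability at most $C4^{-q}$. Therefore
\[
E^0\bE|g_k-\hat g_k|(\omega_{t_k})\leq2\sqrt{2K\tau}+C8^{-q}/\sqrt\tau+C4^{-q}\leq C8^{-q/2}.
\]
Summing over $k$, we may take $\vartheta(q)=2\vartheta_0(q)+C2^{-q/2}$.
\end{proof}

\subsection{Every It\^o--L\'evy filtering is a limit}
Consider the scalar observation
\begin{equation}\label{scal}
\left\{\begin{aligned}
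\dif Y_t&=h^\e(t,X^\e_t,\Xi_t)\dif t+\dif\check B_t,&Y_0&=0,\\
\dif\Xi_t&=-\e^{-1}\Xi_t\dif t+\sqrt{2/\e}\,\dif Y_t,&\Xi_0&=0,
\end{aligned}\right.
\end{equation}
where $\check B$ is a real Brownian motion independent of the noises in \eqref{sys}. For each $\e$ the function $h^\e$ is bounded. The fast variable $\Xi$ is a moving average of the output of the sensor.

To view \eqref{scal} as a scheme, declare all noises of \eqref{sys} hidden and let $Y$ be an independent Brownian motion under $\mQ$. Put $\sY_{s,t}=\sigma(\Xi_r:s\leq r\leq t)$ and $\Lambda^\e_{s,t}=\cE_{s,t}(\int h^\e\dif Y)$. Then $\sY_{0,t}=\sigma(Y_r:r\leq t)$. Under $\mQ$, $\Xi$ is an Ornstein--Uhlenbeck process with relaxation time $\e$, so Assumption 4 holds.

\begin{theorem}\label{conv}
Let Assumptions 1--3 hold. For every It\^o--L\'evy sensor of rate at most $K$ there are functions $h^\e(t,x,\xi)$, each bounded and smooth in $(x,\xi)$, such that the scheme \eqref{scal} has information rate at most $K$ and its filterings converge, as $\e\to0$, to the filtering of this sensor.
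\end{theorem}

\begin{proof}
{\bf Step 1.} We replace the sensor by finitely many smooth readings.

Let $L$ be the flow \eqref{L}, and let $\gamma$ be the standard normal law. The increments of $(\beta,N)$ on $[t_k,t_{k+1}]$ take values in a Borel space. So, without changing the law, we may write $g_k(x)=g_k(x,\xi_k)$, where the $\xi_k$ are independent with law $\gamma$ and $\int g_k(x,\xi)\gamma(\dif\xi)=1$. Let $\mu_k=\Law(X^0_{t_k})\otimes\gamma$. By Jensen's inequality, $\int\Phi(g_k)\dif\mu_k\leq K\delta$.

We modify $g_k$ in three stages. First replace it by $g_k\wedge R+\int(g_k-R)_+\dif\gamma$, which is bounded and at most $g_k+1$. Next mix the result with the constant $1$, so that it is bounded away from zero. Finally approximate its logarithm, boundedly and $\mu_k$-a.e., by functions $\varphi\in C_c^\infty(\mR^{n+1})$, and take $e^\varphi/\int e^\varphi\dif\gamma$. Dominated convergence at each stage yields $\tilde g_k$ such that $\log\tilde g_k$ is bounded with bounded derivatives of all orders, and
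\[
\int\tilde g_k(x,\xi)\gamma(\dif\xi)=1,\quad\int|\tilde g_k-g_k|\dif\mu_k\leq4^{-q},\quad\int\Phi(\tilde g_k)\dif\mu_k\leq K\delta+4^{-q}.
\]
Put $\rho^{(q)}_t(\dif\omega)=\prod_{t_k<t}\tilde g_k(\omega_{t_k},\xi_k)P^0(\dif\omega)$. By Lemma \ref{freeze} and \eqref{prod},
\begin{equation}\label{q}
(\rho^{(q)}_t)_{t\ {\rm dyadic}}\to(L_{0,t}P^0)_{t\ {\rm dyadic}}\quad\text{in law as }q\to\infty.
\end{equation}

{\bf Step 2.} We transmit these readings through \eqref{scal}.

Fix $q$, let $\sqrt\e<\delta$ and put $s_k=t_k+\sqrt\e$. Let $O_\tau$ be the semigroup with generator $\partial_\xi^2-\xi\partial_\xi$. For $t\in[t_k,s_k]$ put
\[
G_k(t,x,\xi)=\big(O_{(s_k-t)/\e}\,\tilde g_k(x,\cdot)\big)(\xi),\qquad h^\e(t,x,\xi)=\sqrt{2/\e}\,\partial_\xi\log G_k(t,x,\xi),
\]
and let $h^\e=0$ at all other times. Since $\partial_\xi O_\tau=e^{-\tau}O_\tau\partial_\xi$,
\begin{equation}\label{hb}
|h^\e|+|\nabla_xh^\e|\leq C_q\,\e^{-1/2}e^{-(s_k-t)/\e},\qquad t\in[t_k,s_k].
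\end{equation}
So $\int_0^T|h^\e|^2\dif t\leq C_q$, and the $\Lambda^\e_{s,t}$ are bounded in $L^2(\mQ)$.

Under $\mQ$, the It\^o formula gives
\[
\cE_{t_k,s_k}\Big(\int h^\e(t,X^\e_{t_k},\Xi_t)\dif Y_t\Big)=\frac{\tilde g_k(X^\e_{t_k},\Xi_{s_k})}{G_k(t_k,X^\e_{t_k},\Xi_{t_k})}.
\]
The denominator tends to $1$ in probability, since $(s_k-t_k)/\e\to\infty$. By \eqref{hb} and \eqref{mom},
\[
\mE\int_{t_k}^{s_k}|h^\e(t,X^\e_t,\Xi_t)-h^\e(t,X^\e_{t_k},\Xi_t)|^2\dif t\leq C_q\sqrt\e.
\]
Hence, for all $s<t$,
\[
\Lambda^\e_{s,t}-\prod_{s\leq t_k<t}\tilde g_k(X^\e_{t_k},\Xi_{s_k})\to0\quad\text{in }L^1(\mQ).
\]
Under $\mQ$ the vector $(\Xi_{s_k})_k$ is independent of $X^\e$ and converges in law to $(\xi_k)_k$. By Theorem \ref{avg}, the family $(\rho^\e_{0,t})_{t\ {\rm dyadic}}$ converges in law to $(\rho^{(q)}_t)_{t\ {\rm dyadic}}$. By the $L^2$ bound,
\[
\lim_{\e\to0}\mE\Phi(\Lambda^\e_{s,t})=\sum_{s\leq t_k<t}\int\Phi(\tilde g_k)\dif\mu_k\leq K(t-s+\delta)+2^{-q}.
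\]

{\bf Step 3.} The convergence in law above is metrizable, and $\cI$ is countable. So we can let $q=q(\e)$ tend to infinity so slowly that Assumption 5 holds and, by \eqref{q}, $(\rho^\e_{0,t})_{t\ {\rm dyadic}}$ converges in law to $(L_{0,t}P^0)_{t\ {\rm dyadic}}$. Lemma \ref{tofil} finishes the proof.
\end{proof}

Theorems \ref{main} and \ref{conv} together give the classification.

\begin{corollary}
Let Assumptions 1--3 hold and let $K\geq0$. With convergence understood as in Definition \ref{cvg}, the following three sets coincide:
\begin{enumerate}[(i)]
\item the subsequential limits of the filterings of schemes which satisfy Assumption 4 and have information rate at most $K$;
\item the limits of the filterings of scalar schemes \eqref{scal} with information rate at most $K$;
\item the filterings of $X^0$ under It\^o--L\'evy sensors of rate at most $K$.
\end{enumerate}
\end{corollary}

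\section{Two examples}\label{exa}

In both examples $a(x)=\arctan x$. The first shows that the sensor in Theorem \ref{main} cannot in general be read off from the limit of the data.

\begin{example}\label{ex1}
Take the signal of \cite[Section 6]{q17},
\[
\dif X^\e_t=\sin(Z^\e_t)\dif t+\dif V_t,\qquad\dif Z^\e_t=-\e^{-1}Z^\e_t\dif t+\e^{-1/2}\dif W_t,
\]
for which $X^0$ is a Brownian motion. Let $J$ be an independent Poisson process of rate one, with jump times $T_i$ and $J_t=0$ for $t<0$. We observe
\[
Y^\e_t=\int_0^th^\e_s\dif s+\check B_t+J_t,\qquad h^\e_t=\e^{-1/2}(J_{t-}-J_{t-\e})\,a(X^\e_t).
\]
Thus each jump opens the sensor for a time $\e$. Since $\int_0^T|h^\e|\dif t\leq\frac\pi2\sqrt\e J_T$, the data converge uniformly to $\check B+J$, which is independent of the signal.

Under $\mQ$ let $Y^c=Y^\e-J$ be a Brownian motion independent of $J$ and the signal. Let $\sY_{s,t}$ be generated by the increments of $Y^\e$ on $[s,t]$, and put $\Lambda^\e_{s,t}=\cE_{s,t}(\int h^\e\dif Y^c)$. Then Assumption 4 holds with $r_\e=\e$, and $\mE\Phi(\Lambda^\e_I)\leq\frac{\pi^2}8(1+\e)|I|$.

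Fix $t$. With probability tending to one, the intervals $[T_i,T_i+\e]$ with $T_i\leq T$ are disjoint and contain neither $t$ nor $T$. Conditionally on such a path of $J$, the variables $\xi_i=\e^{-1/2}(Y^c_{T_i+\e}-Y^c_{T_i})$ are independent with law $\gamma$. By \eqref{mom},
\[
\Lambda^\e_{0,t}-\prod_{T_i\leq t}\lambda(X^\e_{T_i},\xi_i)\to0\quad\text{in probability},\qquad\lambda(x,u)=e^{a(x)u-a(x)^2/2}.
\]
By uniform integrability, Theorem \ref{avg} and Lemma \ref{tofil}, the filterings converge to the filtering of the sensor $H=0$, $\nu=\gamma$, $\lambda$. In the limit problem each jump reveals $a(X^0)$ up to a standard normal error, although the limit of the data reveals nothing.
\end{example}

The second example shows that Assumptions 4 and 5 cannot be replaced by a bound on the information about the slow component. Its sensor noise has infinitely many jumps, with an intensity which depends on the fast component.

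\begin{example}\label{ex2}
Let $X^\e=V$ be real, and let $Z^\e\in\mR^2=\mathbb C$ solve $\dif Z^\e=-\e^{-1}Z^\e\dif t+\sqrt{2/\e}\,\dif W$ with $Z^\e_0=0$. Assumptions 1--3 hold. With an independent real symmetric $\alpha$-stable process $J$, $0<\alpha<2$, we observe
\[
Y^1_t=\int_0^tZ^\e_s\dif J_s,\qquad Y^2_t=\int_0^ta(X^\e_s)\operatorname{Re}Z^\e_s\,\dif s+\check B_t.
\]
Let $\mQ$ be the law under which $Y^2$ is a Brownian motion independent of $(V,W,J)$. The true law has relative entropy at most $\pi^2T/8$ with respect to $\mQ$, and under $\mQ$ the data are independent of $X^\e$. So the mutual information between $X^\e$ and the data is at most $\pi^2T/8$.

The counts of the small jumps of $Y^1$ determine $|Z^\e|$, and their directions determine the line through $Z^\e$. Thus $Y^1$ determines $(Z^\e)^2$. Since $Z^\e$ is continuous and never returns to the origin, $Y^1$ determines its path up to one global sign. Both signs are equally likely, by the symmetry $(Z^\e,J)\mapsto(-Z^\e,-J)$. With $\beta^\e=\int\operatorname{Re}Z^\e\dif Y^2$, it follows that $\Pi^\e_T$ is the normalization of
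\[
\cosh\Big(\int_0^Ta(\omega_t)\dif\beta^\e_t\Big)\exp\Big(-\frac12\int_0^Ta(\omega_t)^2\dif\langle\beta^\e\rangle_t\Big)P^0(\dif\omega).
\]

Under $\mQ$ we have $\langle\beta^\e\rangle_t\to t$, so $\beta^\e$ converges in law to a Brownian motion $\beta$. Because $\mE(\operatorname{Re}Z^\e_t)^2\leq1$, replacing $a(\omega_t)$ by its values on a fine time grid changes both integrals by a small amount in $L^1(P^0\otimes\mQ)$, uniformly in $\e$. The entropy bound gives uniform integrability. Hence the above random measure converges in law to
\[
\cosh(A^-+A^+)\exp\Big(-\frac12\int_0^Ta(\omega_t)^2\dif t\Big)P^0(\dif\omega),
\]
where $A^-$ and $A^+$ are the integrals of $a(\omega_t)\dif\beta_t$ over $[0,T/2]$ and $[T/2,T]$. Under the true law, $\Pi^\e_T$ converges to the normalization of this measure, with an equivalent law for $\beta$.

For a.e. $\beta$, the variables $A^-$ and $A^+$ are independent and nonconstant under $P^0$ given $\omega_{T/2}$. They are nonconstant because the difference of the values of $A^\pm$ on two conditionally independent paths is a nondegenerate Gaussian functional of $\beta$. Now
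\[
\cosh(A^-+A^+)=\cosh A^-\cosh A^+\,(1+\tanh A^-\tanh A^+),
\]
and the last factor is not a product of a function of the past and a function of the future. So the limit of $\Pi^\e_T$ is a.s. not the law of a Markov process. By (L1), $\Pi^0_T$ is a.s. such a law for every It\^o--L\'evy sensor. Thus the conclusion of Theorem \ref{main} fails here: the sign of the fast component survives in the limit.
\end{example}

\section{Conclusions}\label{con}

For dissipative, uniformly elliptic slow-fast systems with L\'evy noises, we have found all limits of the nonlinear filterings under observations which satisfy Assumptions 4 and 5. They are the It\^o--L\'evy filterings of the averaged system with the same bound on the information rate, and each of them is produced by a scalar continuous observation. For all these observations the recursion \eqref{rec} on the slow space is asymptotically exact.

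Three questions remain. Our results contain no rate in $\e$, and a rate would require a quantitative form of Assumption 4. We have excluded correlation with the slow noises, in which case the conditional law of the path is typically singular with respect to $P^0$ and Lemma \ref{rep} does not apply. Finally, Example \ref{ex2} shows that hidden variables can survive when the information about the fast component is infinite. It would be interesting to classify them.

\end{document}
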